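# The Implicit Bias of AdaGrad in Rotated Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classifiers AdaGrad can learn from a fixed separable dataset when only the orthonormal coordinate system is changed. Suppose that the data lie in a subspace of codimension larger than $128/\gamma^4$, and that either the stability constant or the step size is small enough. We show that every separator in that subspace with angular margin at least $\gamma$ is then exactly the limiting classifier of AdaGrad in some coordinate system. The bound involves neither the sample size nor the dimension of the subspace, and the constant $128$ is optimal as $\gamma\to0$. For generic data padded with $k$ zero features, and a small stability constant, a rotation of one plane by an angle $O(k^{-1/2})$ already suffices.

## 1 Introduction

A separable dataset has infinitely many separators, and an optimizer that drives the logistic loss to zero selects one of them. Gradient descent (GD) selects the hard margin SVM solution (Soudry et al., 2018). Diagonal AdaGrad (Duchi et al., 2011) behaves differently. Its accumulated squared gradients stay bounded (Gunasekar et al., 2018), and Qian and Qian (2019) proved that its direction converges to the solution of an SVM problem whose norm is weighted by the limiting learning rates. Wang et al. (2021) obtained an analogue for homogeneous networks. The weights depend on the whole trajectory, so these results do not tell us which separators actually occur.

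One reason for the difference is that AdaGrad depends on the coordinate axes. Qian and Qian (2019, Section 3.3.2) give a planar example in which a small rotation of the axes turns the limit through a right angle. DePavia et al. (2025) prove that small rotations of a particular Gaussian mixture change the decision boundary learned by sign descent on a two-layer network. Basis dependence of related optimizers has also been studied for training speed (Xie et al., 2024; Zhang et al., 2025) and for low-rank recovery (Singh, 2026). These works show that the basis matters, but they do not describe the range of its effect.

We therefore keep the data, the loss, the initial point and the hyperparameters fixed, and ask: which separators does AdaGrad select as the basis varies? For GD the answer is a single point. At the other extreme, Vaswani et al. (2020, Section 3) observe that every separator maximizes the margin in some quadratic norm, and so is reached by GD with a freely chosen preconditioner. That freedom is not available to us. AdaGrad generates the eigenvalues of its own preconditioner, and they change whenever the axes do.

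### 1.1 Our Contribution

We prove that in high dimension the basis alone can select essentially any separator.

- A separator with angular margin $\gamma$ is attained exactly once there are more than $128/\gamma^4$ directions orthogonal to the data, under an explicit condition on the stability constant. This holds for the discrete algorithm, with any dataset, step size and initial point. We can also prescribe the whole weight direction, provided that it has a large enough component orthogonal to the data.
- The number of such directions needed in the worst case is $(128+o(1))/\gamma^4$. The matching lower bound uses only two distinct unit vectors.
- The instability found by Qian and Qian extends to generic zero-padded data and to arbitrary target classifiers, with a rotation angle of optimal order in the dimension.

The existence proofs do not compute the trajectory. The main one reduces the problem to two angles and uses a winding number argument, based on the invariance of AdaGrad under exchanging two axes.

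### 1.2 Paper Organization

Section 2 formulates the question. Section 3 treats the limiting learning rates, the attainable directions, the optimal dimension and small rotations, in that order. Section 4 lists what remains open. The proofs are in the Appendix.

## 2 Problem Setup

We absorb the labels into the features $x_1,\dots,x_N\in\mathbb R^p$ and minimize
$$\mathcal L(w)=\sum_{n=1}^N l(w^Tx_n).$$
A *separator* is a vector $w$ with $w^Tx_n>0$ for all $n$.

**Assumption 1.** A separator exists.

**Assumption 2.** The loss $l$ is convex, has a Lipschitz derivative, and decreases strictly to zero.

**Assumption 3.** There are $a,c>0$ such that $-l'(u)e^{au}\to c$ as $u\to\infty$.

The logistic loss $l(u)=\log(1+e^{-u})$ is the main example. We write $\beta$ for a Lipschitz constant of $\nabla\mathcal L$. The *angular margin* of a unit separator $v$ is
$$\gamma(v)=\min_n\frac{v^Tx_n}{\|x_n\|}.$$

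Fix $\eta,\epsilon>0$ and $w(0)\in\mathbb R^p$. For an orthogonal matrix $U$ with columns $u_1,\dots,u_p$, *AdaGrad in the basis $U$* is
$$w(t+1)=w(t)-\eta H(t)g(t),\qquad g(t)=\nabla\mathcal L(w(t)),\tag{1}$$
where
$$H(t)=\sum_{i=1}^p\frac{u_iu_i^T}{s_i(t)},\qquad s_i(t)=\Big(\epsilon+\sum_{\tau=0}^t\big(u_i^Tg(\tau)\big)^2\Big)^{1/2}.$$
Thus $U^Tw(t)$ is ordinary diagonal AdaGrad on the rotated data $U^Tx_n$, and its score on a rotated input $U^Tx$ is $w(t)^Tx$. Permuting the $u_i$ or changing their signs leaves (1) unchanged. In particular, we may always take $\det U=1$.

Let $V$ be a subspace containing the data, with dimension $d\ge2$ and codimension $k=p-d\ge1$. Let $P$ be the orthogonal projection onto $V$. In an underdetermined problem, $V$ may be the span of the training and test points. For an arbitrary dataset in $\mathbb R^d$, we may append $k$ zero features and take $V=\mathbb R^d\times\{0\}$.

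We study the *asymptotic direction* and the *asymptotic classifier on $V$*,
$$w_A(U)=\lim_{t\to\infty}\frac{w(t)}{\|w(t)\|},\qquad v_A(U)=\frac{Pw_A(U)}{\|Pw_A(U)\|}.$$
The latter determines the limiting decision rule on $V$. Our problem is to find the values taken by $w_A$ and $v_A$ as $U$ ranges over $O(p)$.

## 3 The Asymptotic Directions of AdaGrad in Rotated Coordinates

### 3.1 Convergence and Continuity of the Adaptive Learning Rates

The first estimate is a standard one in the analysis of AdaGrad; compare Ward et al. (2019).

**Lemma 3.1.** For all $U$ and $t$,
$$\eta\sum_{i=1}^p\big(s_i(t)-\sqrt\epsilon\big)\le\mathcal L(w(0))+\frac{\beta\eta^2}{2}\sum_{i=1}^p\log\frac{s_i(t)^2}{\epsilon}.\tag{2}$$
Consequently $s_i(t)\le\bar s$ for a constant $\bar s$ independent of $i$, $t$ and $U$.

We may therefore define
$$G(U)=\sum_{t=0}^\infty g(t)g(t)^T,\qquad s_i=\sqrt{\epsilon+u_i^TG(U)u_i},\qquad D(U)=\sum_{i=1}^ps_iu_iu_i^T.$$
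For small $\eta$, the next statement is Theorem 3.2 of Qian and Qian (2019). We include a short proof because we use it for every $\eta>0$.

**Lemma 3.2.** For every $U$ we have $\mathcal L(w(t))\to0$ and $w_A(U)=\widetilde w/\|\widetilde w\|$, where
$$\widetilde w=\underset{w^Tx_n\ge1,\ \forall n}{\arg\min}\ w^TD(U)w.\tag{3}$$

**Lemma 3.3.** The maps $U\mapsto G(U)$ and $U\mapsto D(U)$ are continuous on $O(p)$.

This is consistent with the jump in the example of Qian and Qian, which has $\epsilon=0$. We will recognize the limit by the following case of the KKT conditions.

**Lemma 3.4.** Let $w$ be a separator, and let $x_m$ attain $\min_nw^Tx_n$. If $D(U)w$ is a positive multiple of $x_m$, then $w_A(U)=w/\|w\|$.

### 3.2 Attaining a Prescribed Direction

Some condition on $\epsilon$ is unavoidable. If $\epsilon\to\infty$ with everything else fixed, then (2) gives $D(U)/\sqrt\epsilon\to I$ uniformly in $U$, and (3) tends to the ordinary SVM problem. For a unit separator $v$, we compare $\epsilon$ with
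$$B(v)=\min_{U\in O(p)}v^TG(U)v.$$
This quantity has explicit lower bounds.

**Lemma 3.5.**
$$B(v)\ge\max\left\{\big(v^Tg(0)\big)^2,\ \frac{\gamma(v)^2\mathcal L(w(0))^2}{4p\eta^2}\right\}.$$

Hence $\epsilon/B(v)$ tends to zero as $\epsilon\to0$, and also as $\eta\to0$.

**Theorem 3.1.** Let $v\in\mathbb R^p$ be a unit separator that makes an angle $\psi\in(0,\pi/2)$ with $V$. If
$$\frac1k+\frac{\epsilon}{B(v)}\le\frac{\gamma(v)^4\tan^2\psi}{32},\tag{4}$$
then $w_A(U)=v$ for some $U\in O(p)$.

By Lemma 3.4, it is enough to make $D(U)$ send $v$ to the direction of a data point nearest to its decision boundary. We spread one direction evenly over $k$ axes, so that they share a small value of $s_i$. The tendency of adaptive methods to favor directions spread over many coordinates is already visible in the example of Wilson et al. (2017).

We also need a direction in which $s_i$ is large. This is harder, since a given axis might be almost orthogonal to all the large gradients. We find two axes for which $s_1^2+s_2^2$ is large whatever the trajectory does. A quarter turn exchanges these axes, which forces $s_1=s_2$ along the way. This classical device is in the spirit of the circumscribed cube theorem of Kakutani (1942). A winding number argument shows that we can achieve this equality and hit the target at the same time.

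Taking $\psi=\pi/4$ gives our main result.

**Theorem 3.2.** Let $v\in V$ be a unit separator. If
$$\frac1k+\frac{2\epsilon}{B(v)}\le\frac{\gamma(v)^4}{128},\tag{5}$$
then $v_A(U)=v$ for some $U\in O(p)$. In particular, this holds when $k>128/\gamma(v)^4$ and either $\epsilon$ or $\eta$ is sufficiently small.

**Example 3.1.** Take the logistic loss, $w(0)=0$ and data of unit norm. Then $g(0)=-\frac12\sum_nx_n$, so
$$B(v)\ge N^2\gamma(v)^2/4.\tag{6}$$
Suppose that $k\ge10^5$ and $\epsilon\le10^{-8}N^2$. Then, for any step size, every unit $v\in V$ with margin at least $0.2$ is the asymptotic classifier in some basis. GD returns the SVM solution in all of these bases.

Theorem 3.1 also shows that the asymptotic directions fill the whole set of separators, uniformly up to its boundary.

**Corollary 3.1.** Every unit separator in $\mathbb R^p$ is within distance $C(k^{-1/6}+\epsilon^{1/8})$ of some $w_A(U)$. The constant $C$ depends only on $\|g(0)\|$ and on the largest angular margin of the data.

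### 3.3 Optimality of the Dimension

The proof of Theorem 3.1 uses very little information about the trajectory. Nevertheless, the leading constant in Theorem 3.2 cannot be improved.

**Theorem 3.3.** Take the logistic loss, $w(0)=0$ and any $\eta,\epsilon>0$. Let $0<\gamma<1/9$ and
$$p\le128(1-9\gamma)\gamma^{-4}.$$
Let $V$ be spanned by unit vectors $v,z$ with $v^Tz=\gamma$. Let the data consist of $M$ copies of $v$ and one copy of $z$, so that $\gamma(v)=\gamma$. Then, for all sufficiently large $M$, no $U\in O(p)$ satisfies $v_A(U)=v$.

To combine the two results, keep this loss and initial point, and fix $\eta$ and $\epsilon$. Let $k^*(\gamma)$ be the least $k$ with the following property. For all sufficiently large $N$, whenever $N$ unit data vectors lie in a subspace $V$ of codimension $k$, every unit $v\in V$ with margin at least $\gamma$ is a value of $v_A$. Theorems 3.2 and 3.3, together with (6), give
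$$128(1-9\gamma)\gamma^{-4}-2<k^*(\gamma)\le128\gamma^{-4}+1\qquad(0<\gamma<1/9).$$
Therefore
$$\lim_{\gamma\to0}\gamma^4k^*(\gamma)=128.$$

### 3.4 The Effect of Small Rotations

The basis in Theorem 3.2 may be far from the standard one. For zero-padded data we can choose it close to the standard one, at the price of constants that depend on the problem.

**Theorem 3.4.** Fix $\eta$, and fix the data, the initial point and a unit separator $v$ in $\mathbb R^d$. Suppose that none of the $d$ coordinates of $g(0)$ vanishes. Then there are $C,\theta_0>0$, independent of $k$ and $\epsilon$, with the following property. If $k$ zero features are appended and
$$C\max\{k^{-1/2},\epsilon^{1/4}\}\le\theta\le\theta_0,$$
then $v_A(U)=v$ for some $U$ that rotates one plane by the angle $\theta$ and fixes its orthogonal complement.

The order $k^{-1/2}$ is necessary even for a single data point.

**Example 3.2.** Let the only data point be $x\in\mathbb R^d$, with no zero coordinate, and append $k$ zero features. Then $G(U)=Txx^T$ with $T\ge l'(w(0)^Tx)^2$. By Lemma 3.4, $w_A(U)$ is the direction of $D(U)^{-1}x$. This is the direction of $Uq$, where
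$$q_i=\frac{\sqrt T\,u_i^Tx}{\sqrt{\epsilon+T(u_i^Tx)^2}}\in(-1,1).$$
If $\|U-I\|\le\theta$ in operator norm, then $\|PUq-Pq\|\le\theta\sqrt{d+k}$. Hence, when $\theta\sqrt k\to0$ and $\epsilon\to0$, the classifier $v_A(U)$ tends to $\operatorname{sign}(x)/\sqrt d$, however the rotations are chosen.

## 4 Conclusion

With enough directions orthogonal to the data, the choice of axes can make AdaGrad return any separating classifier. The worst-case number of directions needed at margin $\gamma$ is $(128+o(1))/\gamma^4$. As $k\to\infty$ and $\epsilon\to0$, the lengths and angles of the data therefore place no restriction on the asymptotic classifier beyond separation.

Our bases depend on the data and on the target, so the results concern what AdaGrad can do and not what it does in a typical basis. We have not determined the optimal dependence on $\psi$ in Theorem 3.1. We also do not know whether a general target inside $V$ can be attained exactly by the whole vector $w_A$; Corollary 3.1 gives only an approximation. Finally, the attainable set remains unknown for data that span $\mathbb R^p$.

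## Appendix

Throughout, we write
$$\Delta(t)=w(t+1)-w(t),\qquad\zeta_i(t)=u_i^Tg(t),\qquad\lambda_n(t)=-l'(w(t)^Tx_n),$$
and put $s_i(-1)=\sqrt\epsilon$. By Assumption 2, the function $-l'$ is positive and nonincreasing. Since $-g=\sum_n\lambda_nx_n$, every unit separator $v$ satisfies
$$\|g\|\ge-v^Tg\ge\gamma(v)\sum_n\lambda_n\|x_n\|\ge\gamma(v)\|g\|.\tag{7}$$
From $\zeta_i(t)^2=s_i(t)^2-s_i(t-1)^2$ we obtain
$$s_i(t)-s_i(t-1)\le\frac{\zeta_i(t)^2}{s_i(t)}\le2\big(s_i(t)-s_i(t-1)\big),\qquad\frac{\zeta_i(t)^2}{s_i(t)^2}\le\log\frac{s_i(t)^2}{s_i(t-1)^2}.\tag{8}$$

*Proof of* **Lemma 3.1.** Smoothness gives
$$\mathcal L(w(t+1))\le\mathcal L(w(t))-\eta\sum_i\frac{\zeta_i(t)^2}{s_i(t)}+\frac{\beta\eta^2}{2}\sum_i\frac{\zeta_i(t)^2}{s_i(t)^2}.\tag{9}$$
Summing over time and using (8) and $\mathcal L>0$ gives (2). Thus $S=\max_is_i(t)$ satisfies
$$\eta(S-\sqrt\epsilon)\le\mathcal L(w(0))+\tfrac12\beta\eta^2p\log(S^2/\epsilon).\tag{10}$$
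This bounds $S$ independently of $t$ and $U$. $\square$

*Proof of* **Lemma 3.2.** Lemma 3.1 gives $g(t)\to0$. By (7), every $\lambda_n(t)$ tends to zero, so $\rho_n(t)=w(t)^Tx_n\to\infty$. Hence $\mathcal L(w(t))\to0$ and $\|w(t)\|\to\infty$.

Write $D=D(U)$, $\|w\|_D^2=w^TDw$ and $\Lambda(t)=\eta\sum_n\lambda_n(t)$. Since $DH(t)\to I$,
$$D\Delta(t)=\eta\sum_n\lambda_n(t)x_n+o(\Lambda(t)).\tag{11}$$
In particular $\|\Delta(t)\|=O(\Lambda(t))$, so $\sum_t\Lambda(t)=\infty$. Feasibility of $\widetilde w$ gives
$$\widetilde w^TD\Delta(t)\ge(1-o(1))\Lambda(t).\tag{12}$$

Let $\rho=\min_n\rho_n$. For large $t$, Assumption 3 gives $\lambda_n\le2ce^{-a\rho_n}$ and $\sum_n\lambda_n\ge\frac c2e^{-a\rho}$. Since $ue^{-au}$ is bounded on $[0,\infty)$, it follows that $\eta\sum_n\lambda_n(\rho_n-\rho)=O(\Lambda)$. Moreover $w(t)/\rho$ is feasible in (3), so $\rho\le\|w(t)\|_D/\|\widetilde w\|_D$. By (11),
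$$w(t)^TD\Delta(t)\le\Lambda(t)\|w(t)\|_D\big(\|\widetilde w\|_D^{-1}+o(1)\big).$$
Consequently
$$\|w(t+1)\|_D-\|w(t)\|_D\le\frac{2w(t)^TD\Delta(t)+\|\Delta(t)\|_D^2}{2\|w(t)\|_D}\le\Lambda(t)\big(\|\widetilde w\|_D^{-1}+o(1)\big).\tag{13}$$
Summing (12) and (13), we get
$$\liminf_{t\to\infty}\frac{\widetilde w^TDw(t)}{\|\widetilde w\|_D\|w(t)\|_D}\ge1.$$
So the direction of $w(t)$ converges to that of $\widetilde w$. $\square$

*Proof of* **Lemma 3.3.** Each partial sum of $G(U)$ is continuous in $U$, because $\epsilon>0$. It remains to bound the tails locally uniformly.

In this paragraph $o(1)$ refers to $\mathcal L(w(t))\to0$, and is uniform in $U$ and $t$. In this limit all $w(t)^Tx_n$ tend to infinity, and $\|\Delta(t)\|\le\eta\|g(t)\|/\sqrt\epsilon\to0$. By Assumption 3, $l'(w^Tx_n)=-\lambda_n(t)(1+o(1))$ on the segment from $w(t)$ to $w(t+1)$. By (7), $\sum_n\lambda_n(t)\|x_n\|=O(\|g(t)\|)$. Therefore
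$$\mathcal L(w(t+1))-\mathcal L(w(t))\le g(t)^T\Delta(t)+o(1)\|g(t)\|^2\le-\big(\eta/\bar s-o(1)\big)\|g(t)\|^2.$$
So there is $L_0>0$, independent of $U$, such that every step starting from a loss below $L_0$ lowers the loss by at least $\eta\|g(t)\|^2/(2\bar s)$.

Given $U_0$ and $0<\delta<L_0$, choose $t_0$ with $\mathcal L(w(t_0))<\delta$ in the basis $U_0$. The same inequality holds on a neighborhood of $U_0$. On that neighborhood,
$$\sum_{t\ge t_0}\|g(t)\|^2\le2\bar s\delta/\eta.$$
This proves continuity of $G$, and hence of $D$. $\square$

*Proof of* **Lemma 3.4.** Rescale $w$ so that $w^Tx_m=1$. Then $w$ is feasible in (3). Every feasible $w'$ satisfies $(w'-w)^Tx_m\ge0$, hence $(w'-w)^TDw\ge0$, and so $w'^TDw'\ge w^TDw$. Thus $w=\widetilde w$. $\square$

*Proof of* **Lemma 3.5.** The first bound holds because $g(0)$ does not depend on $U$. For the second, convexity gives
$$\mathcal L(w(t))-\mathcal L(w(t+1))\le-g(t)^T\Delta(t)=\eta\sum_i\frac{\zeta_i(t)^2}{s_i(t)}.$$
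Summing, and using (8) and $\mathcal L(w(t))\to0$, we obtain
$$\mathcal L(w(0))\le2\eta\sum_i(s_i-\sqrt\epsilon)\le2\eta\sum_i\sqrt{u_i^TGu_i}\le2\eta\sqrt{p\operatorname{tr}G}.$$
Finally, (7) gives $v^TGv\ge\gamma(v)^2\operatorname{tr}G$. $\square$

**Lemma A.1.** Let $\Phi,\Psi$ be continuous real functions on $[0,\alpha_0]\times[0,\pi/2]$. Suppose that, for all $\alpha$ and $\phi$,
$$\Phi(0,\phi)<0<\Phi(\alpha_0,\phi),\qquad\Phi(\alpha,\tfrac\pi2)=\Phi(\alpha,0),\qquad\Psi(\alpha,\tfrac\pi2)=-\Psi(\alpha,0).$$
Then $\Phi$ and $\Psi$ have a common zero.

*Proof.* Otherwise $\Phi+\mathrm i\Psi$ has a continuous argument $\vartheta$ on the rectangle. Its values at $(\alpha,0)$ and $(\alpha,\pi/2)$ are complex conjugates. Hence
$$J=\vartheta(\alpha,0)+\vartheta(\alpha,\pi/2)$$
lies in $2\pi\mathbb Z$, and by continuity it does not depend on $\alpha$.

On the side $\alpha=\alpha_0$, the argument stays at distance less than $\pi/2$ from one fixed even multiple of $\pi$. Thus $J\in4\pi\mathbb Z$. On the side $\alpha=0$, the same holds with an odd multiple of $\pi$. Thus $J\in2\pi+4\pi\mathbb Z$, a contradiction. $\square$

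*Proof of* **Theorem 3.1.** Let $x_m$ attain $\min_nv^Tx_n$, and put $z=x_m/\|x_m\|$. Since $v\notin V$, we can write
$$z=\cos\omega\;v+\sin\omega\;v',\qquad0<\omega<\pi/2,\qquad\cos\omega\ge\gamma(v),$$
where $v'$ is a unit vector orthogonal to $v$.

Let $\nu=(v-Pv)/\sin\psi$, a unit vector in $V^\perp$. Choose a plane $V_0\subset V$ containing $Pv$ and $z$. The three-dimensional space $E=V_0\oplus\mathbb R\nu$ contains $v$ and $v'$. Complete these to an orthonormal basis $v,v',b'$ of $E$.

**Step 1: a family of bases.** Put $\alpha_0=\pi/4-\omega/2$. For $0\le\alpha\le\alpha_0$, define
$$f=\cos\alpha\;v-\sin\alpha\;v',\qquad b=\sin\alpha\;v+\cos\alpha\;v'.$$
Then
$$v=\cos\alpha\;f+\sin\alpha\;b,\qquad z=\cos(\alpha+\omega)f+\sin(\alpha+\omega)b.\tag{14}$$
For $0\le\phi\le\pi/2$, set
$$u_1=\cos\phi\;b+\sin\phi\;b',\qquad u_2=-\sin\phi\;b+\cos\phi\;b'.$$
Fix an orthonormal basis $\nu,\nu_2,\dots,\nu_k$ of $V^\perp$. Fix also a $k\times k$ orthogonal matrix $Q$ whose first column has all entries equal to $k^{-1/2}$. Set
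$$u_{2+j}=k^{-1/2}f+\sum_{i=2}^kQ_{ji}\nu_i\qquad(j=1,\dots,k).$$
Complete the list with a fixed orthonormal basis of $V\cap V_0^\perp$. This defines a continuous family $U(\alpha,\phi)\in O(p)$.

Every gradient lies in $V$, so $u_{2+j}^Tg(t)=k^{-1/2}f^Tg(t)$. Hence $s_3,\dots,s_{k+2}$ all equal
$$\mu=\sqrt{\epsilon+f^TGf/k}.$$
Since $f$ lies in the span of $u_3,\dots,u_{k+2}$, we have $Df=\mu f$. Define
$$\sigma=\sqrt{(s_1^2+s_2^2)/2},\qquad\Phi=\sigma\tan\alpha-\mu\tan(\alpha+\omega),\qquad\Psi=s_1-s_2.$$
These are continuous functions of $(\alpha,\phi)$, by Lemma 3.3 and because $\alpha_0+\omega<\pi/2$.

**Step 2: an estimate valid for every trajectory.** From $\nu^Tz=0$ and $\nu^Tv=\sin\psi$ we get $\nu^Tv'=-\cot\omega\sin\psi$. Thus
$$\nu^Tf=\sin\psi\,\frac{\sin(\alpha+\omega)}{\sin\omega}\ge\sin\psi.$$
Let $\bar g(t)$ be the projection of $g(t)$ onto $E$. It is orthogonal to $\nu$, so
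$$|f^Tg(t)|\le\cos\psi\,\|\bar g(t)\|,\qquad|v^Tg(t)|\le\cos\psi\,\|\bar g(t)\|.$$
With $T=\sum_t\|\bar g(t)\|^2$, it follows that $f^TGf\le T\cos^2\psi$ and $B(v)\le T\cos^2\psi$. Since $f,u_1,u_2$ form an orthonormal basis of $E$,
$$\sigma^2=\epsilon+\frac{T-f^TGf}{2}>\frac{T\sin^2\psi}{2},\qquad\mu^2\le T\cos^2\psi\left(\frac{\epsilon}{B(v)}+\frac1k\right).$$
By (4), $\mu^2/\sigma^2<\gamma(v)^4/16$. On the other hand,
$$\tan\alpha_0\ge\tfrac12\sin2\alpha_0=\tfrac12\cos\omega\ge\gamma(v)/2.$$
Therefore
$$\mu/\sigma<\tan^2\alpha_0.\tag{15}$$

**Step 3: choosing the angles.** We have $\Phi(0,\phi)=-\mu\tan\omega<0$. Since $\tan(\alpha_0+\omega)=\cot\alpha_0$, inequality (15) gives $\Phi(\alpha_0,\phi)>0$.

Passing from $\phi=0$ to $\phi=\pi/2$ replaces $(u_1,u_2)$ by $(u_2,-u_1)$. The trajectory is unchanged, and $s_1,s_2$ are exchanged. So $\Phi$ is unchanged and $\Psi$ changes sign.

Lemma A.1 now gives $(\alpha,\phi)$ with $\Phi=\Psi=0$. At this point $s_1=s_2=\sigma$, so $Db=\sigma b$. By (14) and $\Phi=0$,
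$$Dv=\mu\cos\alpha\;f+\sigma\sin\alpha\;b=\frac{\mu\cos\alpha}{\cos(\alpha+\omega)}\,z.$$
Lemma 3.4 gives $w_A(U)=v$. $\square$

*Proof of* **Theorem 3.2.** Take a unit vector $\nu\in V^\perp$ and put $\bar v=(v+\nu)/\sqrt2$. This vector makes the angle $\pi/4$ with $V$, and
$$\gamma(\bar v)=\gamma(v)/\sqrt2,\qquad B(\bar v)=B(v)/2.$$
Thus (5) is condition (4) for $\bar v$. Theorem 3.1 gives $U$ with $w_A(U)=\bar v$, and hence $v_A(U)=v$. The last assertion follows from Lemma 3.5. $\square$

*Proof of* **Corollary 3.1.** Let $w_*$ be a unit separator with the largest angular margin $\gamma_*$. It lies in $V$, since otherwise projecting and normalizing would increase its margin. Given a unit separator $w$, choose a unit vector $\nu\in V^\perp$ with $\nu^Tw\ge0$.

For $0<\delta\le1/2$, the vector $w+\delta(w_*+\nu)$ is a separator of norm at most $2$. Its normalization $v$ satisfies
$$\|v-w\|\le4\delta,\qquad\gamma(v)\ge\delta\gamma_*/2,\qquad\tan\psi\ge\delta/2.$$
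By (7) and Lemma 3.5, $B(v)\ge\gamma(v)^2\|g(0)\|^2$. So (4) holds whenever
$$\frac1k+\frac{4\epsilon}{\delta^2\gamma_*^2\|g(0)\|^2}\le\frac{\delta^6\gamma_*^4}{2048}.$$
This is true for $\delta=C'(k^{-1/6}+\epsilon^{1/8})$, with $C'$ large in terms of $\gamma_*$ and $\|g(0)\|$. If this $\delta$ exceeds $1/2$, the distance bound $4\delta$ is trivial. $\square$

**Lemma A.2.** In the setting of Theorem 3.3, let $v'\in V$ be a unit vector orthogonal to $v$. Then $v^TG(U)v\ge M^2/4$, and $v'^TG(U)v'=o(M^2)$ as $M\to\infty$, uniformly in $U$.

*Proof.* The first claim follows from $g(0)=-(Mv+z)/2$. For the second, let $M$ be large. All constants below depend only on $p,\eta,\epsilon$.

We have $\mathcal L(0)=(M+1)\log2$ and may take $\beta=(M+1)/4$. By (10), $S=\max_is_i$ satisfies $S\le CM(1+\log(S^2/\epsilon))$. This gives first $S\le CM^2$, and then $S\le CM\log M$. Together with (8), we obtain
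$$\sum_t\|g(t)\|^2\le CM^2\log^2M,\qquad\sum_t\|\Delta(t)\|^2\le C\log M,\qquad\|\Delta(t)\|\le\eta\sqrt p.\tag{16}$$

Since $s_i(t)\ge|u_i^T(Mv+z)|/2$ and $s_i(t)\ge\sqrt\epsilon$, we have $M|u_i^Tv|\le2s_i(t)+1\le Cs_i(t)$. Hence $v^TH(t)v\le C/M$. By the Cauchy–Schwarz inequality,
$$(v^T\Delta(t))^2\le\frac CM\,g(t)^TH(t)g(t).$$

The logistic loss satisfies $l''\le1/4$ and $l''\le-l'\le l$. In particular $l(u+h)\le e^{|h|}l(u)$. Applying Taylor's formula to each term of $\mathcal L(w)=Ml(v^Tw)+l(z^Tw)$ gives
$$\mathcal L(w(t+1))\le\mathcal L(w(t))-\eta g^THg+\tfrac12e^{\eta\sqrt p}\mathcal L(w(t))(v^T\Delta)^2+\tfrac18\|\Delta\|^2,$$
where $g,H,\Delta$ are taken at time $t$. So there is $c_1>0$ such that $\mathcal L(w(t))\le c_1M$ implies
$$\mathcal L(w(t+1))\le\mathcal L(w(t))-\frac{\eta}{2S}\|g(t)\|^2+\tfrac18\|\Delta(t)\|^2.\tag{17}$$

By (16), some $t_0\le\sqrt M$ has $\|g(t_0)\|\le CM^{3/4}\log M$. Since $v^Tz>0$,
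$$-Ml'(v^Tw(t_0))\le\|g(t_0)\|<M/2.$$
Hence $v^Tw(t_0)>0$. We have $l(u)\le-2l'(u)$ for $u\ge0$, and $\|w(t_0)\|\le\eta\sqrt{pM}$. Therefore
$$\mathcal L(w(t_0))\le2\|g(t_0)\|+\log2+\eta\sqrt{pM}\le CM^{3/4}\log M.$$
By induction using (16) and (17), all later losses are at most $\mathcal L(w(t_0))+C\log M\le c_1M$. Summing (17) now gives
$$\sum_{t\ge t_0}\|g(t)\|^2\le CM^{7/4}\log^2M.$$
Only the point $z$ contributes to $v'^Tg(t)$, so $|v'^Tg(t)|\le1$ for every $t$. Thus $v'^TGv'\le\sqrt M+CM^{7/4}\log^2M$. $\square$

**Lemma A.3.** Let $v,b\in\mathbb R^p$ be unit vectors with $|b^Tv|\le\gamma$ and $\sum_i|b_i|\le\gamma\sqrt p$. Then
$$\Big(\sum_iv_i\Big)\Big(\sum_ib_i^2v_i\Big)\le\frac{\sqrt p}{2\sqrt2}\big(1+3\sqrt2\,\gamma\big)+\frac12.$$

*Proof.* Put $m=\sum_ib_i^3\in[-1,1]$ and $q_i=b_i(b_i-m)$. Then $\|q\|^2$ is the variance of a random variable that takes the value $b_i$ with probability $b_i^2$. The range of this variable has length at most $\sqrt2$. A variance is at most a quarter of the squared length of the range (Popoviciu's inequality), so $\|q\|^2\le1/2$.

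Let $\mathbf 1$ be the all-ones vector. Then $\mathbf 1^Tq\le1+\gamma\sqrt p$. The largest eigenvalue of $(\mathbf 1q^T+q\mathbf 1^T)/2$ is $(\sqrt p\,\|q\|+\mathbf 1^Tq)/2$. Therefore the product in the lemma equals
$$(\mathbf 1^Tv)(q^Tv)+m(\mathbf 1^Tv)(b^Tv)\le\frac{\sqrt p}{2\sqrt2}+\frac{1+\gamma\sqrt p}{2}+\gamma\sqrt p.\qquad\square$$

*Proof of* **Theorem 3.3.** Suppose that for arbitrarily large $M$ there is $U$ with $v_A(U)=v$. All $o(1)$ terms refer to this sequence, with $p,\gamma,\eta,\epsilon$ fixed. Coordinates are taken in the basis $U$, with signs chosen so that $v_i=u_i^Tv\ge0$. Put
$$T=v^TGv,\qquad r_i=s_i/\sqrt T,\qquad\widehat v=Gv/T.$$
The matrix $G$ is positive semidefinite and has its range in $V$. By Lemma A.2, the triangle inequality for the seminorm $\sqrt{u^TGu}$, and the Cauchy–Schwarz inequality for $G$,
$$r_i\le v_i+o(1),\qquad r_i\ge|\widehat v_i|,\qquad\widehat v\in V,\qquad\widehat v=v+o(1).\tag{18}$$

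**Step 1: the condition number that is needed.** Consider the positive definite operator $\bar H=\sqrt T\,PD^{-1}|_V$ on the plane $V$. Its quadratic form is $y^T\bar Hy=\sum_iy_i^2/r_i$.

Since $P\widetilde w$ is a positive multiple of $v$, we have $\widetilde w^Tv>\widetilde w^Tz\ge1$. Only the constraint of $z$ can be active in (3), so the KKT conditions make $D\widetilde w$ a positive multiple of $z$. Thus $\bar Hz$ is a positive multiple of $v$.

Because $z\ne v$, the vector $v$ is not an eigenvector of $\bar H$, and the eigenvalues $h_1>h_2$ are distinct. Choose corresponding unit eigenvectors $f,b$ such that $v=\cos\alpha\,f+\sin\alpha\,b$ with $0<\alpha<\pi/2$. Let $\omega=\arccos\gamma$. Since $z$ is a positive multiple of $\bar H^{-1}v$, it makes the angle $\alpha+\omega<\pi/2$ with $f$. In particular
$$|b^Tv|=\sin\alpha<\gamma.\tag{19}$$
The planar case of the Kantorovich inequality now follows by direct calculation:
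$$\frac{h_1}{h_2}=\frac{\tan(\alpha+\omega)}{\tan\alpha}=\frac{\sin(2\alpha+\omega)+\sin\omega}{\sin(2\alpha+\omega)-\sin\omega}\ge\frac{1+\sin\omega}{1-\sin\omega}\ge\frac{4(1-\gamma^2)}{\gamma^2}.\tag{20}$$

**Step 2: the condition number that is available.** By (18),
$$h_1(f^T\widehat v)^2\le\widehat v^T\bar H\widehat v\le\sum_i|\widehat v_i|=\sum_iv_i+o(1).$$
By (19), $(f^T\widehat v)^2\ge1-\gamma^2-o(1)$. Hence
$$h_1\le\frac{\sum_iv_i}{1-\gamma^2}+o(1).\tag{21}$$
Since $h_2=\sum_ib_i^2/r_i$, the Cauchy–Schwarz inequality gives
$$\frac1{h_2}\le\sum_ib_i^2r_i\le\sum_ib_i^2v_i+o(1).\tag{22}$$
Using it once more, with (18), (20), (21) and $\sum_iv_i\le\sqrt p$, we get
$$\Big(\sum_i|b_i|\Big)^2\le h_2\sum_ir_i\le\frac{\gamma^2p}{4(1-\gamma^2)^2}+o(1).$$
For large $M$ the right side is at most $\gamma^2p$. Together with (19), this lets us apply Lemma A.3.

**Step 3: comparison.** Multiply (21) by (22), apply Lemma A.3, compare with (20), and let $M\to\infty$. We obtain
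$$\frac{4(1-\gamma^2)^2}{\gamma^2}\le\frac{\sqrt p}{2\sqrt2}\big(1+3\sqrt2\,\gamma\big)+\frac12.$$
For $\gamma<1/9$ we have $(1-\gamma^2)^2-\gamma^2/8\ge1-\gamma/4$. Also $3\sqrt2<17/4$. Therefore
$$\sqrt p\ge\frac{8\sqrt2}{\gamma^2}\cdot\frac{(1-\gamma^2)^2-\gamma^2/8}{1+3\sqrt2\,\gamma}\ge\frac{8\sqrt2}{\gamma^2}\Big(1-\frac{9\gamma}2\Big).$$
Squaring gives $p>128(1-9\gamma)\gamma^{-4}$, contrary to the hypothesis. $\square$

*Proof of* **Theorem 3.4.** Let $e_1,\dots,e_p$ be the standard basis, and put $\nu=k^{-1/2}\sum_{i>d}e_i$ and $\gamma=\gamma(v)$. Let $x_m$ attain $\min_nv^Tx_n$, and put $z=x_m/\|x_m\|$. For $\xi\in V$ with $\|\xi\|\le\gamma/2$, the unit vector $y=(v+\xi)/\|v+\xi\|$ is a separator. The matrix
$$U_\xi=I-(1-\cos\theta)(yy^T+\nu\nu^T)+\sin\theta\,(y\nu^T-\nu y^T)$$
rotates the plane of $y$ and $\nu$ by the angle $\theta$. Its columns satisfy
$$Pu_i=e_i-(1-\cos\theta)y_i\,y\quad(i\le d),\qquad Pu_i=\frac{\sin\theta}{\sqrt k}\,y\quad(i>d).\tag{23}$$

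Let $c_0=\frac12\min_{i\le d}|e_i^Tg(0)|$. Choose $\theta_0\le1$ with $(1-\cos\theta_0)\|g(0)\|\le c_0$. For $\theta\le\theta_0$, (23) gives
$$s_i(t)\ge c_0\quad(i\le d,\ t\ge0),\qquad\sum_{i\le d}\zeta_i(t)^2\ge\cos^2\theta\,\|g(t)\|^2\ge\tfrac14\|g(t)\|^2.\tag{24}$$
We take $C\ge1$, so the hypothesis implies $\epsilon\le1$.

We first bound $G$ independently of $k$, $\epsilon$, $\theta$ and $\xi$. By (23) and $y^Tg(t)<0$, the axes with $i>d$ contribute a positive multiple of $y$ to $P\Delta(t)$. Since $y$ is a separator, adding this contribution can only decrease the loss. Hence (9) remains true with both sums restricted to $i\le d$. Sum it over time, using (8) and bounding $\zeta_i(0)^2/s_i(0)^2$ by $1$. This gives
$$\eta\sum_{i\le d}(s_i-1)\le\mathcal L(w(0))+\frac{\beta\eta^2}2\sum_{i\le d}\Big(1+\log\frac{s_i^2}{c_0^2}\Big).$$
Padding does not change $\beta$. So $s_1,\dots,s_d$ are uniformly bounded, and (24) gives $\operatorname{tr}G\le C_1^2$ with $C_1$ independent of $k,\epsilon,\theta,\xi$.

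For $i>d$, all $s_i$ equal
$$\mu=\sqrt{\epsilon+\sin^2\theta\;y^TGy/k}\le\sqrt\epsilon+C_1\sin\theta/\sqrt k.$$
Since $\sin\theta\ge\theta/2$, the hypothesis on $\theta$ yields
$$\frac{\mu}{\sin^2\theta}\le\frac4{C^2}+\frac{2C_1}{C}.\tag{25}$$

By (23), we can write
$$PD(U_\xi)^{-1}z=r(\xi)+\kappa(\xi)(v+\xi),$$
where
$$r(\xi)=P\sum_{i\le d}\frac{u_i^Tz}{s_i}\,u_i,\qquad\kappa(\xi)=\frac{\sin^2\theta}{\mu}\cdot\frac{(v+\xi)^Tz}{\|v+\xi\|^2}\ge\frac{2\gamma}9\cdot\frac{\sin^2\theta}{\mu}.$$
Both functions are continuous by Lemma 3.3, and $\|r(\xi)\|\le1/c_0$ by (24). By (25), a large enough $C$ ensures that $\kappa(\xi)\ge2/(c_0\gamma)$. Then $\xi\mapsto-r(\xi)/\kappa(\xi)$ maps the ball $\{\xi\in V:\|\xi\|\le\gamma/2\}$ continuously into itself. By Brouwer's theorem it has a fixed point.

At this point, $w=D(U_\xi)^{-1}z$ satisfies $Pw=\kappa(\xi)v$. Thus $w$ is a separator, $x_m$ attains $\min_nw^Tx_n$, and $D(U_\xi)w=z$. Lemma 3.4 gives $v_A(U_\xi)=v$. $\square$
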